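\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EI}{\mathrm{EI}}
\newcommand{\ns}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Bayesian Optimization with Relaxed Gaussian Processes:\\
Sharp Rates and the Critical Decay of the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines convergence rates for EGO-R, a version of the expected improvement algorithm in which observations above a threshold are no longer interpolated. The algorithm is known to produce dense evaluation points for any thresholds above the current minimum, provided that the objective belongs to the reproducing kernel Hilbert space (RKHS) of the covariance. For a covariance of regularity $\alpha$ in dimension $d$, we show that the worst-case fill distance has exact order $(\ln n)^{-1/(2\alpha)}$. The optimization error is governed by the gap $\epsilon_n$ between the threshold and the current minimum. For $\alpha<2$, interior minimizers and slowly decreasing gaps, the minimax rate $n^{-\alpha/d}$ holds on every ball of the RKHS if and only if $\sum_n\epsilon_n^2/n=\infty$. Otherwise, the rate on large balls is $(\ln n)^{-1/2}$. For $\alpha>2$, the transition occurs at gaps of order $(\ln n)^{-1/\alpha}$. We also remove the RKHS assumption. With an explicit choice of thresholds, EGO-R converges for every continuous function, and does so at the rate $n^{-\alpha/d}$ whenever the function has the regularity of the RKHS near its global minimizers.
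\end{abstract}

\noindent\textbf{Keywords:} Bayesian optimization; Expected improvement; Relaxed interpolation; Minimax rates; Sobolev spaces

\section{Introduction}

\subsection{Context and Motivation}

The EGO algorithm of \citet{jones} minimizes an expensive function $f$ by fitting a Gaussian process (GP) to past evaluations and sampling where the expected improvement (EI) is largest. A stationary GP can be badly affected by large values of $f$, although such values matter little for minimization. \citet{pbv} address this difficulty with relaxed Gaussian processes (reGP), which retain from an observation above a threshold $t_n$ only the fact that it exceeds $t_n$. They call the resulting optimization algorithm EGO-R.

Their main convergence result states that the evaluation points of EGO-R are dense if $f$ belongs to the reproducing kernel Hilbert space (RKHS) of the covariance and if $t_n$ stays above the current minimum $m_n$. This result gives no rate. It also makes no distinction between choices of thresholds, whereas their experiments show that low thresholds can both accelerate the algorithm and trap it near a local minimum. Finally, it requires smoothness of $f$ in the regions that the relaxation is meant to disregard. This article addresses these three points.

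\subsection{Related Works}

\subsubsection{Convergence of Expected Improvement}

Without relaxation, density of the evaluation points for objectives in the RKHS is due to \citet{vb}. \citet{yarotsky} gives examples of inconsistency for very smooth covariances. For a Mat\'ern covariance of regularity $\alpha$, \citet{bull} shows that the minimax error on a ball of the RKHS has order $n^{-\alpha/d}$, and that EGO achieves $n^{-\min(\alpha,1)/d}$ up to logarithmic factors. \citet{vp} recently proved that EGO attains the minimax rate for all $\alpha$. They bound the posterior standard deviations at successive evaluation points by means of Kolmogorov widths, an idea also found in greedy approximation \citep{dpw,wsh}. \citet{liu} counts the visits of EGO near an optimizer by comparing the criterion at the selected point with its value in unobserved balls.

These rates rest on the inequality $|f-s_n|\le\ns{f}\sigma_n$, where $s_n$ and $\sigma_n$ are the posterior mean and standard deviation. It fails for reGP: at a relaxed observation, $\sigma_n$ vanishes but $f-s_n$ need not. We are not aware of any earlier rate for EGO-R.

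\subsubsection{Objectives Outside the RKHS}

Guarantees for rougher objectives are usually obtained by changing the sampling rule. \citet{wynne} restrict it to points of nearly maximal posterior variance, and obtain rates in terms of the global Sobolev smoothness of $f$. Interleaving random points, as in \citet{bull}, also enforces density. \citet{dk} treat inhomogeneous smoothness by partitioning the domain. Here, every point after the initial design maximizes the EI of a single reGP model over the whole domain, and only the threshold is adjusted.

\subsection{Contributions and Outline}

The main contribution is a quantitative version, with matching lower bounds, of the convergence result of \citet{pbv} for covariances of finite regularity. We show that EGO-R attains the minimax rate when the gap $t_n-m_n$ exceeds an explicit logarithmic level, and that its worst-case error is only logarithmic below that level. The Mat\'ern rate of \citet{vp} is the special case $t_n=+\infty$. For $\alpha<2$, a series test identifies the gap sequences that preserve the minimax rate.

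The second contribution concerns the assumptions on $f$. We exhibit a class on which EGO-R has the minimax rate while the worst-case error of EGO does not tend to zero. We then give a threshold rule under which EGO-R converges for all continuous functions.

Section~\ref{sec:back} fixes the notations. Section~\ref{sec:error} gives an error bound for relaxed interpolation on arbitrary designs. Section~\ref{sec:rates} presents the rates, Section~\ref{sec:outside} deals with functions outside the RKHS, and Section~\ref{sec:concl} lists the remaining questions. Proofs are in Appendix~\ref{app}.

\section{Background and Notations}\label{sec:back}

\subsection{Covariance Functions with Finite Regularity}

Write $|\cdot|$ for the Euclidean norm and $\BB(x,\rho)$ for the closed ball. Given $\alpha>0$, let $W$ be the Sobolev space of continuous square-integrable functions on $\RR^d$ such that
\[
\ns{u}_W^2=\int_{\RR^d}(1+|\xi|^2)^{\alpha+d/2}\,|\widehat u(\xi)|^2\,d\xi<\infty .
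\]
Let $k$ be a covariance function on $\XX\subset\RR^d$, with RKHS $(\HH,\ns{\cdot})$. The following assumption is made in all our results.

\begin{assumption}\label{ass}
The set $\XX$ is the closure of a non-empty bounded Lipschitz domain. The covariance $k$ has regularity $\alpha$: the space $\HH$ consists of the restrictions to $\XX$ of the elements of $W$, and $\ns{u}$ is equivalent to $\inf\{\ns{v}_W: v_{|\XX}=u\}$.
\end{assumption}

Mat\'ern covariances with smoothness parameter $\alpha$ have regularity $\alpha$ \citep[Corollary~10.13]{wendland}. We denote by $\bar u\in W$ the minimum-norm extension of $u\in\HH$, which is linear in $u$. Smooth functions, including constants, belong to $\HH$ and act boundedly on $\HH$ by multiplication. Lipschitz domains satisfy an interior cone condition, so there is a $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:cone}
\XX\cap\BB(x,\rho)\ \text{contains a ball of radius }\vartheta\rho,\qquad x\in\XX,\quad 0<\rho\le1 .
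\end{equation}

For a design $X_n=\{x_1,\dots,x_n\}\subset\XX$, the fill distance is $h_n=\max_{x\in\XX}\dist(x,X_n)$. The posterior standard deviation $\sigma_n(x)$ is the distance in $\HH$ from $k(x,\cdot)$ to the span of the $k(x_i,\cdot)$, $i\le n$. Equivalently,
\begin{equation}\label{eq:power}
\sigma_n(x)=\sup\{|u(x)|:\ \ns{u}\le1,\ u=0\text{ on }X_n\}.
\end{equation}
It is non-increasing in $n$ and bounded by $\kappa=\max_x k(x,x)^{1/2}$.

\subsection{Efficient Global Optimization with Relaxation}

Let $f:\XX\to\RR$ and $m_n=\min_{i\le n}f(x_i)$. Given a threshold $t_n\in(m_n,+\infty]$, the relaxed predictor $s_n$ is the element of minimal norm in $\HH$ such that, for $i\le n$,
\begin{equation}\label{eq:constraints}
s_n(x_i)=f(x_i)\ \text{ if }f(x_i)<t_n,\qquad s_n(x_i)\ge t_n\ \text{ otherwise}.
\end{equation}
Thus $\min_{i\le n}s_n(x_i)=m_n$, and $\ns{s_n}\le\ns{f}$ when $f\in\HH$. The zero-mean reGP predictive distribution at $x$ is $\mathcal N(s_n(x),\sigma_n^2(x))$. With $Z$ a standard Gaussian variable, the sampling criterion is
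\[
\EI_n(x)=\gamma\bigl(m_n-s_n(x),\sigma_n(x)\bigr),\qquad \gamma(z,\sigma)=\mathsf E(z+\sigma Z)_+ .
\]

\begin{definition}
Given distinct initial points $x_1,\dots,x_{n_0}$, a \emph{run} of EGO-R on $f$ is a sequence $(x_n)$ such that, at each step $n\ge n_0$, the point $x_{n+1}$ maximizes $\EI_n$ on $\XX$ for some threshold $t_n>m_n$. The \emph{gap} at step $n$ is $t_n-m_n$, and the \emph{error} is $r_n=m_n-\inf_\XX f$.
\end{definition}

The thresholds may depend on the data in any way, and $t_n=+\infty$ gives EGO. The points of a run are distinct, since $\EI_n$ vanishes on $X_n$ and is positive elsewhere. Our starting point is the following result.

\begin{proposition}[{\citealp[Section~5.2]{pbv}}]\label{prop:source}
If $f\in\HH$, then every run on $f$ is dense in $\XX$.
\end{proposition}

It is proved there for all continuous strictly positive-definite covariances with the no-empty-ball property of \citet{vb}. Covariances of finite regularity are the standard examples, and we restrict attention to them.

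\section{An Error Bound for Relaxed Interpolation}\label{sec:error}

\citet[Section~3.3.2]{pbv} bound $|f-s_n|$ below the threshold by a multiple of $\sigma_{n,0}$, the standard deviation computed from the non-relaxed points alone. The criterion, however, involves the smaller quantity $\sigma_n$. They suggest that the two are close because of the screening effect \citep{stein}, and note the lack of a result for arbitrary designs. Sequential designs may be heavily clustered, so we need a bound without any separation condition.

\begin{proposition}\label{prop:error}
There are constants $L\ge1$ and $C$, depending only on $\XX$ and $k$, with the following property. For $x\in\XX$ and $0<\rho\le1$, say that $X_n$ \emph{resolves} $(x,\rho)$ if $\dist(y,X_n)\le\rho/L$ for all $y\in\XX\cap\BB(x,\rho)$. If $X_n$ resolves $(x,\rho)$, if $f\in\HH$, and if $f<t_n$ on $X_n\cap\BB(x,2\rho)$, then
\[
|f(y)-s_n(y)|\le C\ns{f}\,\sigma_n(y),\qquad y\in\XX\cap\BB(x,\rho).
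\]
\end{proposition}

The proof also gives $\sigma_{n,0}(y)\le C\sigma_n(y)$ at these points. Observe that $X_n$ resolves $(x,\rho)$ for every $x$ when $Lh_n\le\rho\le1$, and that a resolved pair remains resolved when points are added.

\section{Convergence Rates of EGO-R}\label{sec:rates}

\subsection{Upper Bounds}

Let $\FF_1(B)=\{f\in\HH:\ns{f}\le B\}$. Fix $a>0$, and let $\FF_2(B)$ be the set of those $f\in\FF_1(B)$ that have a global minimizer at distance at least $a$ from the boundary of $\XX$. For $p\in\{1,2\}$, the growth of $f\in\FF_p(B)$ around its minimizer is controlled by
\[
\omega_p(\rho)=
\begin{cases}
\rho^\alpha&\text{if }\alpha<p,\\
\rho^p\,(1+\ln_+(1/\rho))^{1/2}&\text{if }\alpha=p,\\
\rho^p&\text{if }\alpha>p.
\end{cases}
\]
The relevant scales for distances and for function values are
\[
\ell_n=(1+\ln n)^{-1/(2\alpha)},\qquad \delta_{p,n}=\omega_p(\ell_n).
\]
Thus $\delta_{p,n}$ has order $(\ln n)^{-1/2}$ if $\alpha<p$, and $(\ln n)^{-p/(2\alpha)}$ if $\alpha>p$.

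\begin{proposition}\label{prop:upper}
Let $p\in\{1,2\}$ and $B>0$. There are constants $A$ and $C$, depending only on $\XX$, $k$, $B$, $a$ and $n_0$, such that the following holds for every $f\in\FF_p(B)$, every run on $f$, and every $N\ge n_0$.
\begin{itemize}
\item[(a)] We have $h_N\le C\ell_N$ and $r_N\le C\delta_{p,N}$.
\item[(b)] If $M\ge\sqrt N$ of the steps $n<N$ have a gap $t_n-m_n\ge A\delta_{p,N}$, then $r_N\le CM^{-\alpha/d}$.
\end{itemize}
\end{proposition}

Assertion (a) makes Proposition~\ref{prop:source} quantitative. By (b), the rate $N^{-\alpha/d}$ holds as soon as a fixed proportion of the steps has a large enough gap, whatever the other thresholds are. No deterministic algorithm does better on $\FF_p(B)$, for $a$ small. Indeed, as in \citet{bull}, one can run the algorithm on the null function and place a negative bump in an unobserved ball with radius of order $N^{-1/d}$.

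\begin{remark}[Heuristics for the threshold]
\citet[Section~5.3]{pbv} select $t_n$ by cross-validation above a validation threshold $t_n^{(0)}$. With their constant heuristic, $t_n^{(0)}$ is a fixed number larger than $m_{n_0}$. The gaps are then bounded below, so $r_N=O(N^{-\alpha/d})$ for every $f\in\HH$, regardless of the outcome of the cross-validation. Their spatial heuristic uses the lower quartile of the nearest-neighbor predictor over $\XX$. This predictor converges uniformly to $f$ by (a). The same rate follows if the quartile is computed exactly and the minimizers occupy less than a quarter of the volume of $\XX$. Any other heuristic acquires this rate if its gap is raised to at least $1/\ln\ln n$ at every tenth step.
\end{remark}

\begin{remark}[Estimated parameters]
The proof uses three properties of the model: the constraints~\eqref{eq:constraints}, a uniform bound on $\ns{s_n}$, and the value of the predictive standard deviation up to constant factors. Suppose that a bounded constant mean, and the variance and ranges of a Mat\'ern covariance with fixed $\alpha$, are selected anew at each step, the latter within a compact subset of $(0,\infty)^{d+1}$. The RKHS norms are then uniformly equivalent, so the three properties persist and Proposition~\ref{prop:upper} still holds.
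\end{remark}

\subsection{Lower Bounds}

The logarithmic scales in Proposition~\ref{prop:upper} are attained.

\begin{proposition}\label{prop:lower}
Fix any initial design with $n_0\ge2$. There is an $a_0>0$ such that, for $a\le a_0$ and $B>0$, the following holds with some $c>0$.
\begin{itemize}
\item[(a)] There is a $g\in\FF_2(B)$ such that every run on $g$ satisfies $h_N\ge c\ell_N$ for all $N$.
\item[(b)] Let $N\ge n_0$, and let $(\epsilon_n)$ be a positive sequence with $\epsilon_n\le c\delta_{2,N}$ for $n_0\le n\le N$. There are an $f\in\FF_2(B)$ and a run on $f$ with $t_n=m_n+\epsilon_n$ such that $r_N\ge c\delta_{2,N}$.
\end{itemize}
\end{proposition}

All our lower bounds hold for any rule that breaks ties using only the past points and the criterion $\EI_n$. Assertion (a) applies to EGO as well.

Propositions~\ref{prop:upper} and~\ref{prop:lower} match on $\FF_2(B)$ for every $\alpha>0$, and on the whole ball $\FF_1(B)$ for $\alpha<1$. As an illustration, take $\alpha<2$ and a small constant gap $\epsilon$. The worst-case error on $\FF_2(B)$ has order $(\ln N)^{-1/2}$ as long as $1+\ln N\le c^2/\epsilon^2$. It has order $N^{-\alpha/d}$ once $1+\ln N\ge A^2/\epsilon^2$. The constants do not depend on $\epsilon$.

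The slow regime comes from an overestimation. In a region where all observations are slightly above the threshold, the relaxed predictor may lie far above it. Such a region receives only a polylogarithmic number of points, and the global minimum can be hidden between them.

\subsection{Decreasing Gaps}

Call \emph{schedule} a positive non-increasing sequence $(\epsilon_n)_{n\ge1}$ such that $\ln\epsilon_n=o(\ln n)$. For a given initial design, let $R_N(\FF)$ be the supremum of $r_N$ over $f\in\FF$ and over the runs with $t_n=m_n+\epsilon_n$. The schedule is \emph{rate-optimal on} $\FF_p$ if $R_N(\FF_p(B))=O(N^{-\alpha/d})$ for every $B>0$.

\begin{proposition}\label{prop:schedule}
Fix an initial design with $n_0\ge2$, let $a\le a_0$, and let $(\epsilon_n)$ be a schedule.
\begin{itemize}
\item[(a)] Let $p\in\{1,2\}$ and $\alpha<p$. The schedule is rate-optimal on $\FF_p$ if and only if
\begin{equation}\label{eq:series}
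\sum_{n\ge1}\frac{\epsilon_n^2}{n}=\infty .
\end{equation}
\item[(b)] Let $\alpha\ge2$. The schedule is rate-optimal on $\FF_2$ if $\epsilon_n/\delta_{2,n}\to\infty$, and is not if $\epsilon_n=O(\ell_n^2)$.
\item[(c)] For any $\alpha$, if \eqref{eq:series} fails or if $\epsilon_n=O(\ell_n^2)$, then $R_N(\FF_2(B))$ has exact order $\delta_{2,N}$ for all large enough $B$.
\end{itemize}
\end{proposition}

Note that $\delta_{2,n}=\ell_n^2$ when $\alpha>2$. For logarithmic schedules, the answer is complete for all regularities.

\begin{corollary}
For $\lambda\ge0$, the schedule $\epsilon_n=(1+\ln n)^{-\lambda}$ is rate-optimal on $\FF_2$ if and only if $\lambda\le1/2$ when $\alpha<2$, and if and only if $\lambda<1/\alpha$ when $\alpha\ge2$.
\end{corollary}

Condition~\eqref{eq:series} is reminiscent of the test of \citet{hajek} for cooling schedules in simulated annealing. Its sufficiency goes beyond Proposition~\ref{prop:upper}: gaps of order $(\ln n\,\ln\ln n)^{-1/2}$ satisfy~\eqref{eq:series} but are negligible compared with $\delta_{p,n}$. The proof uses the square-summability, over dyadic scales, of the normalized oscillations of $f$. Under~\eqref{eq:series}, this yields a step at which a neighborhood of the minimizer is both resolved and below the threshold. The algorithm then maintains this property by itself.

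\section{Functions Outside the RKHS}\label{sec:outside}

\subsection{A Class on Which Relaxation Is Needed}

Let $\mathcal G(T,B)$ be the set of functions $f:\XX\to\RR$ such that $\min(f,T)=\min(\tilde f,T)$ for some $\tilde f\in\FF_1(B)$. These are $[T,+\infty)$-elements of $\FF_1(B)$ in the terminology of \citet[Appendix~B]{pbv}. Their values above $T$ are unrestricted.

\begin{proposition}\label{prop:sep}
Fix an initial design with $n_0\ge2$.
\begin{itemize}
\item[(a)] For $B,\epsilon>0$, there is a constant $C$ such that $r_N\le CN^{-\alpha/d}$, $N\ge n_0$, for every $f\in\mathcal G(T,B)$ with $m_{n_0}\le T-\epsilon$ and every run with $t_n=T$.
\item[(b)] There is a $B$ such that, for every $N\ge n_0$, some infinitely differentiable $f\in\mathcal G(1,B)$ with $m_{n_0}=0$ admits a run of EGO with $r_N\ge1$.
\end{itemize}
\end{proposition}

This confirms, in a worst-case sense, the gain from relaxation that \citet[Section~5.2]{pbv} anticipate.

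\subsection{Convergence for All Continuous Functions}

A suitable level $T$ is usually unknown, and may not exist. The following rule requires no information about $f$. Let $K_n=(k(x_i,x_j))_{i,j\le n}$, $\mathbf 1=(1,\dots,1)^{\mathsf T}$ and $\Lambda_n=1+\ln(1+\ln n)$. Set
\begin{equation}\label{eq:rule}
t_n=m_n+2^{-j}/\Lambda_n,
\end{equation}
where $j\ge0$ is the smallest integer for which the resulting predictor satisfies
\begin{equation}\label{eq:budget}
\ns{s_n}\le|m_n|\,(\mathbf 1^{\mathsf T}K_n^{-1}\mathbf 1)^{1/2}+\Lambda_n .
\end{equation}
This condition can be checked, since $\ns{s_n}^2$ is the minimum of $z^{\mathsf T}K_n^{-1}z$ over the vectors of values $z$ allowed by~\eqref{eq:constraints}.

\begin{proposition}\label{prop:universal}
The rule \eqref{eq:rule}--\eqref{eq:budget} is well defined for every function $f$, and its runs have the following properties.
\begin{itemize}
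\item[(a)] If $f$ is bounded below, then $h_N=O(\Lambda_N^{1/\alpha}\ell_N)$. In particular, the run is dense in $\XX$, and $r_N\to0$ for every continuous $f$.
\item[(b)] If $f$ is continuous and coincides with an element of $\HH$ on a neighborhood of its set of global minimizers, then $r_N=O(N^{-\alpha/d})$.
\end{itemize}
\end{proposition}

The constants here may depend on $f$. In (b), nothing beyond continuity is assumed away from the global minimizers.

\section{Conclusion}\label{sec:concl}

All thresholds above the current minimum make EGO-R consistent on the RKHS, but their worst-case errors range from logarithmic to minimax. We have located the transition, and shown that a suitable choice of thresholds makes the RKHS assumption unnecessary.

Several questions remain. For $\alpha\ge1$ and minimizers on the boundary, our upper bounds involve $\delta_{1,n}$ and our lower bounds $\delta_{2,n}$, so the critical gap is only located between these two levels. For $\alpha=2$, the two conditions of Proposition~\ref{prop:schedule}(b) differ by a factor of order $(\ln\ln n)^{1/2}$. The lower bounds on the error concern prescribed gaps and a fixed zero-mean model. They are consistent with the trapping reported by \citet{pbv} for their concentration heuristic, but do not cover that heuristic. Unconstrained maximum likelihood estimation and noisy observations are not treated.

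\appendix
\section{Proofs}\label{app}

The symbol $\lesssim$ denotes inequality up to a constant. Up to and including Lemma~\ref{lem:explore}, constants depend only on $\XX$ and $k$. Afterwards they may also depend on $B$, $a$ and $n_0$, and on other quantities where indicated. We write $v_n=\max_\XX\EI_n$ and $\theta=\min(\alpha,1)/2$. The function $\omega_p$ is increasing, with $\omega_p(\lambda\rho)\le\lambda^p\omega_p(\rho)$ for $\lambda\ge1$ and $\rho^2\le\omega_p(\rho)\le1$ for $\rho\le1$.

The function $\gamma$ is non-decreasing in both arguments and satisfies
\begin{gather}
\gamma(z,\sigma)\le z_++\sigma,\label{eq:g1}\\
\sigma e^{-z^2/\sigma^2}\lesssim\gamma(-z,\sigma)\le\sigma e^{-z^2/(2\sigma^2)}\qquad(z\ge0,\ \sigma>0),\label{eq:g2}\\
\gamma(z-K\sigma,\sigma)\ge z\,\mathsf P(Z\ge K)\qquad(z,K\ge0).\label{eq:g3}
\end{gather}
The first and third inequalities follow directly from the definition; see also \citet[Lemma~8]{bull}. For the second, let $\phi$ be the density of $Z$. For $w\ge0$, we have $\phi(w+2)\le\mathsf P(Z\ge w+1)\le\mathsf E(Z-w)_+\le\phi(w)$ and $(w+2)^2/2\le w^2+4$.

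\subsection{Local Estimates}

Fix a smooth function $\chi$ equal to one on $\BB(0,1)$ and supported in $\BB(0,2)$. Let $\Pi$ be the space of polynomials of degree at most $\lfloor\alpha\rfloor$. For $u\in W$, let $w_1(u,\rho)$ and $w_2(u,\rho)$ be the suprema, over $x\in\RR^d$ and $|z|\le\rho$, of $|u(x+z)-u(x)|$ and $|u(x+z)-2u(x)+u(x-z)|$ respectively. The next lemma collects standard facts (Besov embeddings and a Bramble--Hilbert estimate) in the form we need.

\begin{lemma}\label{lem:sob}
Let $u\in W$, $x\in\RR^d$ and $p\in\{1,2\}$.
\begin{itemize}
\item[(a)] For $\rho>0$, $w_p(u,\rho)\lesssim\omega_p(\rho)\ns{u}_W$ and $w_1(u,\rho)\lesssim\rho^\theta\ns{u}_W$. If $\alpha<p$, then
\[
\int_0^1w_p(u,\rho)^2\rho^{-2\alpha-1}\,d\rho\lesssim\ns{u}_W^2 .
\]
\item[(b)] For $0<\rho\le1$, there is a bounded linear map $P_{x,\rho}:W\to\Pi$ such that
\[
\ns{\chi\cdot(u(x+\rho\,\cdot)-P_{x,\rho}u)}_W\lesssim\rho^\alpha\ns{u}_W .
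\]
\item[(c)] For $0<\rho\le1$, $\ns{u((\cdot-x)/\rho)}_W\le\rho^{-\alpha}\ns{u}_W$. Moreover, $\sigma_n(y)\gtrsim\dist(y,X_n)^\alpha$ for $y\in\XX$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $\ns{u}_W^2=\sum_{j\ge0}c_j^2$, where $c_0^2$ is the contribution of $|\xi|\le1$ and $c_j^2$ that of $2^{j-1}<|\xi|\le2^j$. By the Cauchy--Schwarz inequality, the integral of $|\widehat u|$ over the $j$-th region is $\lesssim2^{-j\alpha}c_j$. Fourier inversion gives
\[
w_p(u,2^{-i})\lesssim\sum_{j\ge0}\min(1,2^{j-i})^p\,2^{-j\alpha}c_j,\qquad i\ge0 .
\]
Another application of Cauchy--Schwarz gives the pointwise bounds for $\rho\le1$. For $\rho>1$ they follow from $\ns{u}_\infty\lesssim\ns{u}_W$. If $\alpha<p$, the display bounds $2^{i\alpha}w_p(u,2^{-i})$ by the convolution of $(c_j)$ with a summable sequence. Young's inequality then gives the integral bound.

(b) The function $U=u(x+\rho\,\cdot)$ satisfies $\int|\xi|^{2\alpha+d}|\widehat U|^2\le\rho^{2\alpha}\ns{u}_W^2$. Split $U=U_0+U_1$ according to $|\xi|\le1$ or $|\xi|>1$. Then $\ns{U_1}_W\lesssim\rho^\alpha\ns{u}_W$. For every integer $q>\alpha$, the derivatives of order $q$ of $U_0$ are bounded by a multiple of
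\[
\int_{|\xi|\le1}|\xi|^q|\widehat U|\le\rho^\alpha\ns{u}_W\Bigl(\int_{|\xi|\le1}|\xi|^{2q-2\alpha-d}\Bigr)^{1/2},
\]
and the last integral is finite. Let $P_{x,\rho}u$ be the Taylor polynomial of $U_0$ of degree $\lfloor\alpha\rfloor$ at the origin. On $\BB(0,2)$, all derivatives of $U_0-P_{x,\rho}u$ of order at most $\lceil\alpha+d/2\rceil$ are then $\lesssim\rho^\alpha\ns{u}_W$. This proves (b).

(c) The first inequality is a change of variables. For the second, use $\chi((\cdot-y)/\rho)$ in~\eqref{eq:power}, with $\rho=\min(1,\dist(y,X_n)/2)$.
\end{proof}

The next proof combines a cutoff with the norming-set argument of scattered data approximation \citep[see][Chapters~3 and~11]{wendland}.

\begin{lemma}\label{lem:local}
The constant $L$ can be chosen so that the following holds. If $X_n$ resolves $(x,\rho)$ and $e\in\HH$ vanishes on $X_n\cap\BB(x,2\rho)$, then, for $y,y'\in\XX\cap\BB(x,\rho)$,
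\[
|e(y)|\lesssim\ns{e}\,\sigma_n(y),\qquad|e(y)-e(y')|\lesssim\ns{e}\,\rho^\alpha\bigl(|y-y'|/\rho\bigr)^\theta .
\]
\end{lemma}

\begin{proof}
Since $\Pi$ is finite-dimensional and invariant under translations, there is a $C_0$ such that
\[
\ns{\chi P}_W+\max_{\BB(0,1)}|\nabla P|\le C_0\max_S|P|
\]
for all $P\in\Pi$ and all balls $S\subset\BB(0,1)$ of radius $\vartheta/2$. Take $L=\max(2/\vartheta,2C_0)$.

Rescale by $y\mapsto(y-x)/\rho$, and set $E=\bar e(x+\rho\,\cdot)$ and $P=P_{x,\rho}\bar e$. By~\eqref{eq:cone}, the image of $\XX\cap\BB(x,\rho)$ contains a ball of radius $\vartheta$. Let $S$ be the concentric ball of radius $\vartheta/2$. A point where $|P|$ is maximal on $S$ lies within $1/L$ of a rescaled design point $z$, and $z\in\BB(0,1)$. Hence $\max_S|P|\le|P(z)|+\frac12\max_S|P|$. Since $E(z)=0$, Lemma~\ref{lem:sob}(b) gives $|P(z)|\lesssim\rho^\alpha\ns{e}$. It follows that
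\[
\ns{\chi E}_W\le\ns{\chi(E-P)}_W+\ns{\chi P}_W\lesssim\rho^\alpha\ns{e}.
\]
The second assertion now follows from Lemma~\ref{lem:sob}(a). By Lemma~\ref{lem:sob}(c), the function $\chi((\cdot-x)/\rho)\,e$ has norm $\lesssim\ns{e}$. It vanishes on all of $X_n$ and equals $e$ on $\XX\cap\BB(x,\rho)$, so~\eqref{eq:power} gives the first assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Apply Lemma~\ref{lem:local} to $e=f-s_n$, whose norm is at most $2\ns{f}$.
\end{proof}

\subsection{Upper Bounds}

\begin{lemma}\label{lem:explore}
Consider a run on an arbitrary function. Let $N\ge4n_0$, and suppose that $\ns{s_n}\le B$ for $N/2\le n<N$. Then
\[
\min_{N/2\le n<N}v_n\lesssim(1+B)N^{-\theta/d},\qquad h_N\lesssim(1+B)^{1/\alpha}\ell_N .
\]
\end{lemma}

\begin{proof}
Two of the points $x_{n+1}$, $N/2\le n<N$, are at distance $\lesssim N^{-1/d}$. Thus $|x_{n+1}-x_i|\lesssim N^{-1/d}$ for some $n$ in this range and some $i\le n$. Since $s_n(x_i)\ge m_n$, we obtain from~\eqref{eq:g1}, \eqref{eq:power} and Lemma~\ref{lem:sob}(a) that
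\[
v_n\le|s_n(x_i)-s_n(x_{n+1})|+\sigma_n(x_{n+1})\lesssim(1+B)N^{-\theta/d}.
\]
Write $\max_\XX\sigma_N=(1+B)w$, so that $0<w\le\kappa$. As $m_n$ is a value of $s_n$, we have $|s_n-m_n|\le2\kappa B$. Then~\eqref{eq:g2} gives $v_n\gtrsim(1+B)w\,e^{-4\kappa^2/w^2}$. Using $w\ge e^{-1/w^2}$, we get
\[
e^{-(4\kappa^2+1)/w^2}\lesssim N^{-\theta/d}.
\]
Hence $w\lesssim(1+\ln N)^{-1/2}$, and Lemma~\ref{lem:sob}(c) gives the bound on $h_N$.
\end{proof}

Now let $f\in\FF_p(B)$. Let $x^\star$ be a global minimizer, at distance at least $a$ from the boundary if $p=2$, and set
\[
\Omega(\rho)=\max\{f(x)-f(x^\star):\ x\in\XX\cap\BB(x^\star,\rho)\}.
\]
We have $\Omega\le2\kappa B$ and $\Omega(\rho)\le w_1(\bar f,\rho)$. If $p=2$ and $\rho\le a$, then $\Omega(\rho)\le w_2(\bar f,\rho)$, because $f(x^\star-z)\ge f(x^\star)$ for $|z|\le a$. Lemma~\ref{lem:sob}(a) therefore gives
\begin{equation}\label{eq:Omega}
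\Omega(\rho)\lesssim\omega_p(\rho),\qquad\text{and}\qquad\int_0^1\Omega(\rho)^2\rho^{-2\alpha-1}\,d\rho\lesssim1\ \text{ if }\alpha<p .
\end{equation}

Say that step $n$ is \emph{informed} if, for some $\rho\in(0,1]$, the design $X_n$ resolves $(x^\star,\rho)$ and $\Omega(2\rho)<t_n-m_n$. In this case $f<t_n$ on $\XX\cap\BB(x^\star,2\rho)$. Proposition~\ref{prop:error} yields a constant $K$ such that
\begin{equation}\label{eq:informed}
s_n\le f+K\sigma_n\quad\text{on }\XX\cap\BB(x^\star,\rho).
\end{equation}
Evaluating the criterion at $x^\star$ and using~\eqref{eq:g3}, we obtain at every informed step
\begin{equation}\label{eq:vr}
v_n\ge c_K\,r_n,\qquad c_K=\mathsf P(Z\ge K).
\end{equation}

It remains to show that predicted improvements are mostly realized. The next proof adapts the width argument of \citet{vp} and \citet{wsh}. To account for the relaxation, we apply it to standard deviations computed separately in small cubes.

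\begin{lemma}\label{lem:fast}
Let $f\in\FF_p(B)$. Suppose that a set $I$ of $M\ge1$ steps $n<N$ consists of informed steps with $t_n-m_n\ge M^{-\theta/(4d)}$. Then $r_N\lesssim M^{-\alpha/d}$.
\end{lemma}

\begin{proof}
Since $r_N\le2\kappa B$, we may assume that $M$ is large. Choose $j_0$ with $\sqrt M\le2^{j_0d}<2^d\sqrt M$, and let $Q(x)$ be the half-open dyadic cube of side $2^{-j_0}$ containing $x$. Let $\tau_n$ be the distance from $k(x_{n+1},\cdot)$ to the span of the $k(x,\cdot)$, $x\in X_n\cap Q(x_{n+1})$. Then $\tau_n\ge\sigma_n(x_{n+1})$.

\emph{Step 1: one iteration.} Let $n\in I$, and suppose that $s_n(x_{n+1})<m_n$. The oscillation of $s_n$ on $\XX\cap Q(x_{n+1})$ is $\lesssim M^{-\theta/(2d)}$, which is smaller than the gap for large $M$. Thus $s_n<t_n$ on this set. By~\eqref{eq:constraints}, $s_n=f$ on $X_n\cap Q(x_{n+1})$, and so $|f(x_{n+1})-s_n(x_{n+1})|\le2B\tau_n$. Together with~\eqref{eq:g1} and $m_{n+1}\le f(x_{n+1})$, this gives
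\begin{equation}\label{eq:onestep}
v_n\le r_n-r_{n+1}+(2B+1)\tau_n .
\end{equation}
If $s_n(x_{n+1})\ge m_n$, then~\eqref{eq:onestep} follows directly from~\eqref{eq:g1}.

\emph{Step 2: half of the $\tau_n$ are small.} Form the orthogonal sum of copies of $\HH$ indexed by the cubes $Q(x)$. Let $\Phi(x)$ be the vector $k(x,\cdot)$ placed in the copy indexed by $Q(x)$.

Consider a dyadic cube of side $2^{-j}$, $j\ge j_0$, with center $z$, and set $\rho=\sqrt d\,2^{-j}\le1$. For $x\in\XX$ in this cube and $u\in\HH$, Lemma~\ref{lem:sob}(b) gives
\[
\bigl|u(x)-(P_{z,\rho}\bar u)((x-z)/\rho)\bigr|\lesssim2^{-j\alpha}\ns{u}.
\]
The corresponding vectors $\Phi(x)$ lie in a single copy of $\HH$. By the display, they are at distance $\lesssim2^{-j\alpha}$ from the span of the Riesz representers of the $\dim\Pi$ coefficients of $P_{z,\rho}\bar u$. The number of such cubes meeting $\XX$ is $\lesssim2^{jd}$. Consequently, there is an integer $q_0\lesssim\sqrt M$ such that, for each $q\ge q_0$, all the $\Phi(x)$ are at distance $\lesssim q^{-\alpha/d}$ from one subspace of dimension at most $q$.

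Let $I'\subset I$ have $M'\ge M/2$ elements. Let $\lambda_1\ge\dots\ge\lambda_{M'}$ be the eigenvalues of the Gram matrix of $(\Phi(x_{n+1}))_{n\in I'}$. For $q\ge q_0$, this matrix is the sum of two positive semi-definite matrices, one of rank at most $q$ and one of trace $\lesssim Mq^{-2\alpha/d}$. Weyl's inequality with $q=\lfloor i/2\rfloor$ gives $\lambda_i\lesssim Mi^{-1-2\alpha/d}$ for $i\ge2q_0$. For $i<2q_0$, the trace bound gives
\[
\lambda_i\le\kappa^2M/i\le\kappa^2(2q_0)^{2\alpha/d}Mi^{-1-2\alpha/d}.
\]
The Gram determinant is the product of the squared distances of each vector to the span of its predecessors, and the distance for $\Phi(x_{n+1})$ is at least $\tau_n$. Hence
\[
\prod_{n\in I'}\tau_n^2\le(CM)^{M'}(M'!)^{-1-2\alpha/d}(2q_0)^{4\alpha q_0/d}\le\bigl(C_1M^{-\alpha/d}\bigr)^{2M'}
\]
for some constants $C$ and $C_1$, where we used $M'!\ge(M'/e)^{M'}$ and $q_0\ln(2q_0)\lesssim M'$. Since $I'$ is arbitrary, at least $M/2$ steps of $I$ satisfy $\tau_n\le C_1M^{-\alpha/d}$.

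\emph{Step 3: conclusion.} If $c_Kr_N\le2(2B+1)C_1M^{-\alpha/d}$, there is nothing to prove. Otherwise, \eqref{eq:vr}, \eqref{eq:onestep} and $r_n\ge r_N$ give $r_{n+1}\le(1-c_K/2)r_n$ at each of these steps. Then $r_N\le2\kappa B(1-c_K/2)^{M/2}\lesssim M^{-\alpha/d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Bounded values of $N$ are handled by increasing $C$. Lemma~\ref{lem:explore} gives $h_N\lesssim\ell_N$, and~\eqref{eq:Omega} gives $r_N\le\Omega(h_N)\lesssim\delta_{p,N}$. This is (a).

For (b), keep the last $\lceil M/2\rceil$ of the $M$ steps. They satisfy $n\ge\sqrt N/2$, so (a) gives $Lh_n\le C'\ell_N$ for a constant $C'$. For large $N$, we have $\rho:=C'\ell_N\le1$, and $X_n$ resolves $(x^\star,\rho)$. By~\eqref{eq:Omega}, we can choose $A\ge1$ such that $\Omega(2\rho)<A\delta_{p,N}$. The retained steps are then informed. Their gaps are at least $\ell_N^2$, which exceeds $\lceil M/2\rceil^{-\theta/(4d)}$ for large $N$. Lemma~\ref{lem:fast} applies.
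\end{proof}

\subsection{Lower Bounds}

In this subsection, an initial design with $n_0\ge2$ is fixed, and constants may depend on it. We first construct a function on which every run undersamples a fixed ball.

Choose balls $E_1,E_2\subset\XX$ such that the sets $D_i=E_i\cup\{x_i\}$, $i=1,2$, are disjoint. Consider the closed convex sets
\[
\mathcal C_i=\{u\in\HH:\ u\ge-1\text{ on }\XX,\ u=-1\text{ on }D_i\}.
\]
Write $1=u_1+u_2$, where $u_i$ is smooth, non-negative and zero on $D_i$. Since $(1,u_1)_\HH+(1,u_2)_\HH=\ns{1}^2>0$, there is an $i$ with $(1,u_i)_\HH>0$. Fix this index and drop it from $E_i$, $D_i$ and $\mathcal C_i$. For small $\lambda>0$, the function $-1+\lambda u_i\in\mathcal C$ has a smaller norm than the constant $-1$. The minimum-norm element $g_0$ of $\mathcal C$ is therefore not constant. Hence there are a $\Delta>0$ and a ball $V$ in the interior of $\XX$ such that
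\[
g_0\ge-1+2\Delta\quad\text{on }V .
\]
Let $V'$ and $E'$ be the balls concentric with $V$ and $E$, with half their radii. Let $a_0$ be the smaller of the radius of $E$ and the distance from $V$ to the boundary of $\XX$.

\begin{lemma}\label{lem:trap}
For every $b>0$, there is a $c_1\in(0,1]$ with the following property. For every run on $g=bg_0$, there is a $y\in V'$ such that $|y-x_j|\ge c_1\ell_j$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Here constants may depend on $b$, but not on the run. Since $D$ contains an initial point, $m_n=-b$ for all $n\ge n_0$. By Proposition~\ref{prop:upper}(a), there is a $C_2$ such that $\rho_n:=C_2\ell_n\ge Lh_n$.

\emph{Step 1: the predictors converge to $g$.} We claim that there is an $n_1$, independent of the run, such that $\ns{s_n-g}_\infty\le b\Delta$ for $n\ge n_1$. Otherwise, there would be a sequence of predictors violating this inequality, taken from possibly different runs at steps tending to infinity. Their norms are at most $\ns{g}$, so they are equicontinuous. A subsequence thus converges weakly and uniformly to some $u$ with $\ns{u}\le\ns{g}$. Each predictor is at least $-b$ on its design and equals $-b$ at the design points in $D$. The fill distances tend to zero, so $u\in b\,\mathcal C$. Uniqueness of the minimum-norm element gives $u=g$, a contradiction.

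\emph{Step 2: the points in $V$ are separated.} Increase $n_1$ so that, for $n\ge n_1$, we have $\rho_n\le1$ and $2\rho_n$ is at most the radius of $E'$. Let $n\ge n_1$. A volume argument gives an $x\in E'$ with $\dist(x,X_n)\gtrsim n^{-1/d}$. Since $g=-b<t_n$ on $\BB(x,2\rho_n)$, Proposition~\ref{prop:error} gives $|s_n(x)-m_n|\lesssim\sigma_n(x)$. By~\eqref{eq:g2} and Lemma~\ref{lem:sob}(c), $v_n\gtrsim n^{-\alpha/d}$.

If $x_{n+1}\in V$, then $s_n(x_{n+1})\ge m_n+b\Delta$ by Step~1, and~\eqref{eq:g2} gives
\[
n^{-\alpha/d}\lesssim\kappa\exp\Bigl(-\frac{b^2\Delta^2}{2\sigma_n^2(x_{n+1})}\Bigr).
\]
Thus $\sigma_n(x_{n+1})\gtrsim\ell_n^\alpha$. On the other hand, apply the second assertion of Lemma~\ref{lem:local} to $x_{n+1}$ and its nearest design point. With~\eqref{eq:power}, it gives
\[
\sigma_n(x_{n+1})\lesssim\rho_n^\alpha\bigl(\dist(x_{n+1},X_n)/\rho_n\bigr)^\theta .
\]
Comparing the two bounds, we obtain a $c_0>0$ such that
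\begin{equation}\label{eq:separated}
|x_j-x_i|\ge c_0\ell_j\qquad\text{whenever }i<j,\ j>n_1\text{ and }x_j\in V .
\end{equation}

\emph{Step 3: construction of $y$.} We use nested balls, as in the construction of badly approximable points \citep{schmidt}. Choose $\varrho_0$ such that $V'$ contains $n_1+1$ disjoint balls of radius $2\varrho_0$. One of them contains none of $x_1,\dots,x_{n_1}$. Let $V_0$ be the concentric ball of radius $\varrho_0$. Set
\[
\varrho_q=4^{-q}\varrho_0,\qquad J_q=\{j>n_1:\ x_j\in V,\ c_0\ell_j>2\varrho_q\}.
\]
Suppose that a ball $V_q$ of radius $\varrho_q$ has been chosen. By~\eqref{eq:separated}, it contains at most one $x_j$ with $j\in J_q$. It also contains two disjoint open balls of radius $\varrho_q/2$, so one of them contains no such point. Let $V_{q+1}$ be the closed ball of radius $\varrho_q/4$ concentric with that one.

The common point $y$ of the $V_q$ satisfies $|y-x_j|\ge\varrho_q/4$ for $j\in J_q$. If $j\le n_1$, $x_j\notin V$ or $j\in J_0$, then $|y-x_j|\ge\varrho_0/4$. Every other $j$ belongs to $J_q\setminus J_{q-1}$ for some $q\ge1$. Then $c_0\ell_j\le8\varrho_q$, so $|y-x_j|\ge c_0\ell_j/32$. Take $c_1=\min(1,\varrho_0/4,c_0/32)$.
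\end{proof}

Fix a smooth function $\zeta$ with values in $[0,1]$, supported in $V$ and equal to one on $V'$.

\begin{lemma}\label{lem:hide}
Consider a run on $g=bg_0$ with gaps $\epsilon_n$, and suppose that $\epsilon_n\le2b\Delta$ for $n_0\le n\le N$. Let $y\in V'$ and $\psi\in\HH$ satisfy $\psi(y)<0$, and $\psi(x_i)\ge\epsilon_n$ whenever $\max(i,n_0)\le n\le N$. Set
\[
f=(1-\zeta)g+\zeta\,(\psi-b).
\]
Then $x_1,\dots,x_N$ is the beginning of a run on $f$ with the same gaps. Its error satisfies $r_N\ge-\psi(y)$, and all global minimizers of $f$ lie in $V$.
\end{lemma}

\begin{proof}
Let $n_0\le n\le N$ and $i\le n$. If $x_i\notin V$, then $f(x_i)=g(x_i)$. If $x_i\in V$, then $g(x_i)$ and $\psi(x_i)-b$ are both at least $t_n=-b+\epsilon_n$, and so is $f(x_i)$. Thus $f$ and $g$ give the same value $m_n=-b$, the same constraints~\eqref{eq:constraints}, and the same criterion. Finally, $f(y)=-b+\psi(y)$, whereas $f\ge-b$ outside $V$.
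\end{proof}

To construct $\psi$, call \emph{profile} a function of the form
\[
\Psi(\rho)=\sum_{j\ge0}\eta_j\bigl(1-e^{-4^j\rho^2}\bigr),\qquad\eta_j\ge0,\qquad[\Psi]^2:=\sum_{j\ge0}4^{j\alpha}\eta_j^2<\infty .
\]
Profiles vanish at zero and are non-decreasing on $[0,\infty)$.

\begin{lemma}\label{lem:profile}
Profiles have the following properties.
\begin{itemize}
\item[(a)] For $y\in\XX$ and $0<c_1\le1$, we have $\ns{\Psi(|\cdot-y|/c_1)}\lesssim c_1^{-\alpha}[\Psi]$.
\item[(b)] For each $N$, there is a profile $\Psi_N$ with $[\Psi_N]\lesssim1$ and $\Psi_N(\ell_N)\ge\delta_{2,N}$.
\item[(c)] Let $(\epsilon_n)$ be a schedule with $\sum_n\epsilon_n^2/n<\infty$ or $\epsilon_n=O(\ell_n^2)$. Then there is a profile $\Psi$ with $\Psi(\ell_n)\ge\epsilon_n$ for all $n\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $G_j(x)=e^{-4^j|x|^2}$. For $i\le j$,
\[
0\le(G_i,G_j)_W\le\ns{\widehat G_j}_\infty\int(1+|\xi|^2)^{\alpha+d/2}\,\widehat G_i\lesssim2^{-jd}\,2^{i(2\alpha+d)}\le2^{-(j-i)d}\,2^{i\alpha}2^{j\alpha}.
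\]
Schur's test gives $\ns{\sum_j\eta_jG_j}_W\lesssim[\Psi]$. The constant term $\sum_j\eta_j$ is also $\lesssim[\Psi]$. Conclude with Lemma~\ref{lem:sob}(c).

(b) By the equality case of the Cauchy--Schwarz inequality, the maximum of $\Psi(\ell_N)^2$ subject to $[\Psi]\le1$ is
\[
\sum_{j\ge0}4^{-j\alpha}\bigl(1-e^{-4^j\ell_N^2}\bigr)^2\gtrsim\ell_N^4\sum_{j\ge0:\ 2^j\ell_N\le1}4^{j(2-\alpha)}\gtrsim\omega_2(\ell_N)^2 .
\]

(c) If $\epsilon_n=O(\ell_n^2)$, a large multiple of $1-e^{-\rho^2}$ is suitable. In the other case, let $n_j=\lceil\exp(4^{j\alpha}-1)\rceil$ be the first $n$ with $\ell_n\le2^{-j}$, and take $\eta_j=5\epsilon_{n_j}$. If $2^{-j-1}<\ell_n\le2^{-j}$, then $n\ge n_j$ and $\Psi(\ell_n)\ge5(1-e^{-1/4})\epsilon_{n_j}\ge\epsilon_n$. Moreover, $\sum_{n_{j-1}<n\le n_j}1/n\sim(1-4^{-\alpha})4^{j\alpha}$. By monotonicity,
\[
4^{j\alpha}\eta_j^2\lesssim\sum_{n_{j-1}<n\le n_j}\epsilon_n^2/n
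\]
for large $j$. Hence $[\Psi]<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose $b$ so small that $g=bg_0$ satisfies $\ns{g}\le B$ and $\ns{(1-\zeta)g-b\zeta}\le B/2$. Let $c_1$ be given by Lemma~\ref{lem:trap}. The center of $E$ is a minimizer of $g$, so $g\in\FF_2(B)$. Every run on $g$ satisfies $h_N\ge\dist(y,X_N)\ge c_1\ell_N$. This proves (a) for any $c\le c_1$.

For (b), take a run on $g$ with gaps $\epsilon_n$, let $y$ be the corresponding point, and set
\[
\psi=c\,\bigl(2\Psi_N(|\cdot-y|/c_1)-\delta_{2,N}\bigr).
\]
Then $\psi(y)=-c\delta_{2,N}$, and $\psi(x_i)\ge c\delta_{2,N}$ for $i\le N$. By Lemma~\ref{lem:profile}, $\ns{\zeta\psi}\lesssim c\,c_1^{-\alpha}$. We can therefore fix $c\le\min(c_1,2b\Delta)$, independently of $N$ and of the gaps, such that $\ns{\zeta\psi}\le B/2$. The function $f$ of Lemma~\ref{lem:hide} then belongs to $\FF_2(B)$ and has $r_N\ge c\delta_{2,N}$.
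\end{proof}

\subsection{Decreasing Gaps}

\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
Constants may depend on the schedule.

\emph{Assertion (c).} Choose $b$ with $2b\Delta\ge\epsilon_1$, and take a run on $bg_0$ with gaps $\epsilon_n$. With the notations of Lemmas~\ref{lem:trap} and~\ref{lem:profile}, set
\[
\psi=(\Psi+\Psi_N)(|\cdot-y|/c_1)-\delta_{2,N}.
\]
Then $\psi(x_i)\ge\epsilon_i\ge\epsilon_n$ for $i\le n\le N$, and $\ns{\psi}$ is bounded independently of $N$. Lemma~\ref{lem:hide} gives $R_N(\FF_2(B))\ge\delta_{2,N}$ for all $N\ge n_0$, provided that $B$ is large enough. The matching upper bound is Proposition~\ref{prop:upper}(a). This also proves the negative parts of (a) and (b).

\emph{Sufficiency in (b).} For large $N$, all steps $n<N$ have $\epsilon_n\ge\epsilon_N\ge A\delta_{2,N}$. Apply Proposition~\ref{prop:upper}(b).

\emph{Sufficiency in (a).} Let $\alpha<p$ and $f\in\FF_p(B)$, so that $\Omega(\rho)\lesssim\rho^\alpha$. For $N\ge n_0$, consider the property
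\[
\mathcal P(N):\quad\text{for some }\rho\in(0,1],\ X_N\text{ resolves }(x^\star,\rho)\text{ and }\Omega(2\rho)<\epsilon_{2N}.
\]
It implies that all steps $N\le n<2N$ are informed, with this value of $\rho$.

We first show that $\mathcal P(N)$ implies $\mathcal P(2N)$ for $N\ge N_1$, where $N_1$ depends neither on $f$ nor on the run. Let $\rho$ be given by $\mathcal P(N)$, and set $\rho'=N^{-\theta/(2\alpha d)}$. We have $\Omega(2\rho')\lesssim N^{-\theta/(2d)}$. Since $\ln\epsilon_n=o(\ln n)$, it follows that $\Omega(2\rho')<\epsilon_{4N}$ for large $N$. If $\rho\le\rho'$, then $\mathcal P(2N)$ holds with the same $\rho$.

If $\rho>\rho'$, it suffices to prove that $X_{2N}$ resolves $(x^\star,\rho')$. Suppose on the contrary that some $x\in\XX\cap\BB(x^\star,\rho')$ has $\dist(x,X_{2N})>\rho'/L$. For $N\le n<2N$, Lemma~\ref{lem:sob}(c) gives $\sigma_n(x)\gtrsim(\rho')^\alpha\gtrsim\Omega(\rho')$. By~\eqref{eq:informed},
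\[
s_n(x)-m_n\le\Omega(\rho')+K\sigma_n(x)\lesssim\sigma_n(x).
\]
Then~\eqref{eq:g2} gives $v_n\gtrsim\sigma_n(x)\gtrsim N^{-\theta/(2d)}$ at all these steps. By Lemma~\ref{lem:explore}, however, one of them has $v_n\lesssim N^{-\theta/d}$. This is impossible for large $N$, and the implication is proved.

We next show that $\mathcal P(N)$ holds for some $N\in[N_1,N_2]$, where $N_2$ also depends neither on $f$ nor on the run. Choose $C_2$ with $Lh_N\le C_2\ell_N$, and increase $N_1$ so that $2C_2\ell_{N_1-1}\le1$. For $N\ge N_1$, the design $X_N$ resolves $(x^\star,C_2\ell_N)$. Thus $\epsilon_{2N}\le\Omega(2C_2\ell_N)$ whenever $\mathcal P(N)$ fails. If it fails throughout $[N_1,N_2]$, then
\[
\sum_{N=N_1}^{N_2}\frac{\epsilon_{2N}^2}{N}
\le\int_{N_1-1}^\infty\Omega\bigl(2C_2(1+\ln u)^{-1/(2\alpha)}\bigr)^2\,\frac{du}{u}
\le2\alpha(2C_2)^{2\alpha}\int_0^1\Omega(\rho)^2\rho^{-2\alpha-1}\,d\rho .
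\]
By~\eqref{eq:Omega}, the right-hand side is bounded uniformly on $\FF_p(B)$. By~\eqref{eq:series} and monotonicity, the left-hand side tends to infinity with $N_2$. This provides the required $N_2$.

By induction, all steps $n\ge N_2$ are informed. For large $N$, Lemma~\ref{lem:fast} applies to the steps $N/2\le n<N$, whose gaps are at least $\epsilon_N=N^{-o(1)}$. It gives $r_N\lesssim N^{-\alpha/d}$, uniformly on $\FF_p(B)$.
\end{proof}

\subsection{Functions Outside the RKHS}

We shall use the following observation. If $\min(f,T)=\min(\tilde f,T)$ and $m_n<t_n\le T$, then $f$ and $\tilde f$ give the same $m_n$ and the same constraints~\eqref{eq:constraints}, and they have the same infimum.

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
(a) The run is also a run on some $\tilde f\in\FF_1(B)$, with the same errors and with gaps at least $\epsilon$. Apply Proposition~\ref{prop:upper}(b) for large $N$, and the bound $r_N\le2\kappa B$ otherwise.

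(b) Take smooth functions $g_1$ and $g_2$ with values in $[0,1]$ such that $g_1=0$ near $x_1$, $g_2=1$ near $x_2$, and $g_1=1$ on the support of $g_2$. Let $G=\ns{g_1}+\ns{g_2}$. Since $\sigma_{n_0}$ is continuous and vanishes at $x_2$, there is a ball $S\subset\XX$, containing no initial point, on which $g_2=1$ and $\sigma_{n_0}\le1/(4G)$.

Run EGO on $g=g_1+\lambda g_2$, with $\lambda\ge1$. Then $m_n=0$. Moreover, $|g-s_n|\le G\lambda\sigma_n$, because $s_n$ is an orthogonal projection of $g$. On $S$, we thus have $s_n\ge\lambda/2$, and~\eqref{eq:g2} gives $\EI_n\le\kappa e^{-2G^2\lambda^2}$. On the other hand, for $n\le N$, there is a point near $x_1$ where $g=0$ and $\sigma_n\gtrsim N^{-\alpha/d}$. Hence $v_n\gtrsim N^{-\alpha/d}e^{-G^2\lambda^2}$, with a constant independent of $\lambda$. For $\lambda$ large enough, none of $x_1,\dots,x_N$ lies in $S$.

Take smooth functions $\zeta_1$ and $\zeta_2$ with values in $[0,1]$ and supports in $S$, such that $\max\zeta_1=1$ and $\zeta_2=1$ on the support of $\zeta_1$. Set
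\[
\tilde f=g_1-2\zeta_1,\qquad f=\tilde f+\lambda g_2(1-\zeta_2).
\]
Wherever $f\ne\tilde f$, we have $f>\tilde f=1$. So $f\in\mathcal G(1,B)$ with $B=\ns{\tilde f}$, which does not depend on $N$. Since $f=g$ outside $S$, the points $x_1,\dots,x_N$ begin a run of EGO on $f$. It has $m_N=0$, whereas $\min f=-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
For a threshold $t>m_n$, the vector $(\min(f(x_i),t))_{i\le n}$ is allowed by~\eqref{eq:constraints}. It tends to $m_n\mathbf 1$ as $t\downarrow m_n$. Hence~\eqref{eq:budget} holds for $j$ large enough, and the rule is well defined.

(a) The quantity $(\mathbf 1^{\mathsf T}K_n^{-1}\mathbf 1)^{1/2}$ is the norm of the minimum-norm interpolant of the constant one, so it is at most $\ns{1}$. If $f$ is bounded below, then $(m_n)$ is bounded, and~\eqref{eq:budget} gives $\ns{s_n}=O(\Lambda_n)$. Lemma~\ref{lem:explore}, whose constants do not depend on $B$, gives the bound on $h_N$. This bound tends to zero.

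(b) Let $U\subset\RR^d$ be an open set containing the compact set of global minimizers, and let $u\in\HH$ equal $f$ on $\XX\cap U$. Take a smooth function $\zeta_0$ with values in $[0,1]$, supported in $U$, and equal to one on an open set $U'$ containing the minimizers. By compactness, there is a $T>\min f$ such that $f\ge T$ on $\XX\setminus U'$. The function
\[
\tilde f=\zeta_0u+(1-\zeta_0)T\in\HH
\]
equals $f$ on $\XX\cap U'$ and is at least $T$ elsewhere. Thus $\min(f,T)=\min(\tilde f,T)$.

By (a), there is an $n_1\ge n_0$ such that $m_n+1/\Lambda_n\le T$ and $\Lambda_n\ge\ns{\tilde f}$ for $n\ge n_1$. For such $n$, the function $\tilde f$ satisfies the constraints associated with $j=0$. So~\eqref{eq:budget} holds with $j=0$, and $t_n=m_n+1/\Lambda_n$. The sequence is therefore a run on $\tilde f$ with initial design $x_1,\dots,x_{n_1}$, gaps $1/\Lambda_n$, and the same errors. Since $\Lambda_N\delta_{1,N}\to0$, Proposition~\ref{prop:upper}(b) applies with $p=1$ and $M=N-n_1$ for all large $N$.
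\end{proof}

\end{document}
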